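# The cost of heterogeneous covariances in tests of dimension across subpopulations

Claude

*Autonomous unpublished manuscript*

**Summary.** General partial sliced inverse regression tests the dimension of a regression across $K$ subpopulations without assuming a common predictor covariance matrix. Its reference distribution is justified one regression at a time, and we ask what holds over the whole null hypothesis. For weak signals the problem becomes that of testing the rank of a normal mean matrix whose columns form $K$ independent groups with different known covariance matrices. Let $\nu$ be the usual degrees of freedom and $r$ the least of the hypothesized rank and its two coranks. In this normal problem we prove that the statistic is stochastically no larger than a $\chi^2$ variable on $\nu+a$ degrees of freedom, where $a\le r/2$ for two groups, $a\le (K-1)r^2$ in general, and $a$ tends to 0 as the covariance matrices become proportional. For every $K\ge3$, with unrestricted covariance matrices, $a$ must be at least of order $r^2/\log r$. Consequently three normal subpopulations, in high dimension and with very unequal covariances, can make the existing test overestimate the dimension with probability arbitrarily close to 1. With two subpopulations, weak signals and moment conditions, its nominal 1% version has limiting level below 5% in every dimension. Under linearity, constant covariance and moment conditions, adding degrees of freedom gives a test that is asymptotically valid uniformly over signal strengths and covariance matrices.

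**Keywords:** General partial sliced inverse regression; Minimum discrepancy; Rank test; Sufficient dimension reduction; Uniform validity; Weak signals

## 1. Introduction

Let $Y$ be a response, $X\in\mathbb R^p$ a vector of predictors and $W\in\{1,\dots,K\}$ a label for subpopulations. The *partial central subspace* (PCS) of Chiaromonte *et al.* (2002) is the smallest subspace $\mathcal S$ such that
$$Y\perp\!\!\!\perp X\mid (P_{\mathcal S}X,W).$$
Its dimension $d$ is the number of linear combinations of $X$ that an analysis must retain. Partial sliced inverse regression infers about $d$ when $\Sigma_w=\operatorname{var}(X\mid W=w)$ is the same for all $w$. Ni and Cook (2006) dispensed with that condition by minimizing a discrepancy in which each subpopulation has its own inner product. They called the method *general partial sliced inverse regression* (GPSIR), and they derived the limiting distribution of the minimum.

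That limit is taken at a fixed regression with exactly the hypothesized dimension, so every direction is eventually estimated well. Deciding on a dimension is hard when some directions are not. In the classical normal problem with a common covariance matrix this causes no loss of validity, because the $\chi^2$ limit is also a stochastic upper bound for every mean matrix in the null hypothesis (Schott, 1984). Whether the homogeneity condition can be removed without cost depends on what becomes of this bound.

We answer this question for all ranks and dimensions. Heterogeneity costs a number of extra degrees of freedom that is governed by $K$ and by $r$, the least of the hypothesized rank and its two coranks. In the limiting normal problem the worst-case cost is 0 for one subpopulation and at most $r/2$ for two. For three or more it lies between a constant multiple of $r^2/\log r$ and $(K-1)r^2$. The standard deviation of the reference distribution can be of order $r$. Thus the level of the uncorrected test stays under control with two subpopulations, but its supremum is 1 with three. This collapse cannot occur when $r=1$, the case that arises in instrumental variables regression.

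Section 2 describes the test, the normal problem and earlier work. The upper bound is in Section 3 and the lower bound is in Section 4. Section 5 transfers both to regressions and gives the corrected test. Section 6 discusses what remains open. Proofs are in Appendix A.

## 2. The dimension test and its limiting normal problem

### 2.1. General partial sliced inverse regression

We observe a random sample of size $n$, with $n_w$ observations in subpopulation $w$. Write $(X_w,Y_w)$ for a pair from that subpopulation and $Z_w=\Sigma_w^{-1/2}\{X_w-E(X_w)\}$. The response $Y_w$ takes $h_w\ge2$ values, or slices, with probabilities $f_{wy}$. Let $J_w$ contain the indicators of the first $k_w=h_w-1$ slices, and put $k=\sum_w k_w$.

Let $B_w=\Sigma_w^{-1}\operatorname{cov}(X_w,J_w)$ be the $p\times k_w$ matrix of least squares slopes of $J_w$ on $X_w$. Let $G_w=\operatorname{var}(J_w)$, and let $\Theta_w\le G_w$ be the covariance matrix of the residual $\varepsilon_w$ from this fit. Inequalities between symmetric matrices refer to the positive semidefinite order, and hats denote sample versions with divisor $n_w$. Under the linearity and coverage conditions, the columns of $B=(B_1,\dots,B_K)$ span the PCS.

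For an $m$-dimensional subspace $\mathcal S$, let the columns of $\Gamma$ be a basis of $\mathcal S^\perp$. Minimizing the GPSIR discrepancy over its co-ordinate parameters shows that the statistic for testing $d\le m$ is
$$n\hat F_m=\min_{\mathcal S}\sum_{w=1}^K n_w\operatorname{tr}\{\hat B_w^{\rm T}\Gamma(\Gamma^{\rm T}\hat\Sigma_w^{-1}\Gamma)^{-1}\Gamma^{\rm T}\hat B_w\hat G_w^{-1}\}.\tag{1}$$
The *GPSIR test* refers $n\hat F_m$ to a weighted sum of $\chi^2_1$ variables with estimated weights (Ni and Cook (2006), section 5.2). The sequential estimate $\hat d$ is the first $m$ that is not rejected.

We write $\hat T_m$ for expression (1) with $\hat\Theta_w$ in place of $\hat G_w$, so that $\hat T_m\ge n\hat F_m$. Standardizing by residual variation is in the spirit of Wen and Cook (2007).

### 2.2. The normal problem

Let $\Xi=(\Xi_1,\dots,\Xi_K)$ be a $p\times k$ matrix with independent normal columns and mean $\mu$. Each of the $k_w$ columns of $\Xi_w$ has the known positive definite covariance matrix $\Psi_w$. With $\|\cdot\|$ the Frobenius norm, the likelihood ratio statistic for $\operatorname{rank}(\mu)\le m$ is
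$$T_m=\min_{\operatorname{rank}(M)\le m}\sum_w\|\Psi_w^{-1/2}(\Xi_w-M_w)\|^2=\min_{\mathcal S}\sum_w\operatorname{tr}\{\Xi_w^{\rm T}\Gamma(\Gamma^{\rm T}\Psi_w\Gamma)^{-1}\Gamma^{\rm T}\Xi_w\}.\tag{2}$$
It corresponds to statistic (1) through $\Xi_w=n_w^{1/2}\hat B_wG_w^{-1/2}$ and $\Psi_w=\Sigma_w^{-1}$. For $1\le m<\min(p,k)$, define
$$\nu=(p-m)(k-m),\qquad r=\min(m,\;p-m,\;k-m).$$
We allow $\chi^2_b$ to have non-integer degrees of freedom $b$, and write $\chi^2_{b,1-\alpha}$ for its upper $\alpha$ point.

### 2.3. Earlier work

The statistic $T_m$ is the minimum distance statistic of Cragg and Donald (1997) for a block diagonal covariance matrix. For $K=1$ the bound $\chi^2_\nu$ is due to Schott (1984). A related bound for instrumental variables, where one corank is 1, was obtained by Guggenberger *et al.* (2012) and carried over to approximately Kronecker covariance matrices by Guggenberger *et al.* (2024).

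Rank tests can over-reject when the covariance matrix is not a Kronecker product. Lee (2014) gave an example for instrumental variables. Chen and Fang (2019) gave one for a Wald-type test, and they proposed a bootstrap for the composite hypothesis. Andrews (2017) constructed valid two-step tests for general covariance matrices. Andrews and Mikusheva (2016) bounded minimum distance statistics through the maximal curvature of the null set, but that curvature is unbounded for matrices of rank at most $m$. For complex analytic null sets, Klartag (2018) proved a Gaussian tube inequality that requires no correction.

Evaluating expression (2) at the true subspace gives the elementary bound $\chi^2_{\nu+m(p-m)}$. We know of no earlier result that describes, for general rank, how the correction depends on the number of groups.

## 3. An upper bound on the degrees of freedom

We first need a measure of heterogeneity. Let $\operatorname{cond}(\cdot)$ be the ratio of the largest eigenvalue to the smallest, and set
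$$\kappa=\inf_{\Psi>0}\max_w\operatorname{cond}(\Psi^{-1}\Psi_w),\qquad \theta=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
Thus $0\le\theta<1$, with $\theta=0$ when the $\Psi_w$ are proportional. The value is unchanged if all the $\Psi_w$ are inverted. For $K=2$, $\kappa=\operatorname{cond}(\Psi_1^{-1}\Psi_2)^{1/2}$. Define
$$a(\theta)=\begin{cases} r\min(\theta,\tfrac12), & K=2,\\[2pt] \theta\min\{(K-1)r^2,\;m(p-m)\}, & K\ne2.\end{cases}\tag{3}$$

*Theorem 1.* In the normal problem, if $\operatorname{rank}(\mu)\le m$, then for all $t>0$
$$\Pr(T_m>t)\le\Pr(\chi^2_{\nu+a(\theta)}>t).$$

The inequality is exact, and it places no condition on the singular values of $\mu$. Proportional covariance matrices give Schott's bound, and the correction grows continuously from there. For example, suppose that $K=2$, $m=1$ and the relative variances of linear combinations differ by a factor of at most 4. Then $1/9$ of a degree of freedom is enough, whatever the number of predictors. Half a degree of freedom is enough for any two covariance matrices.

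The proof bounds the Laplacian of the squared distance to the null set and compares the distance along a Brownian path with a Bessel process. Such comparisons are standard in Riemannian geometry (Calabi, 1958). The work lies in showing that only a few of the $m(p-m)$ directions in which $\mathcal S$ can move contribute a positive term.

Since $r\le\nu^{1/2}$, the correction for two groups is at most a fixed fraction of a standard deviation.

*Corollary 1.* In the normal problem with $K=2$ and $\operatorname{rank}(\mu)\le m$, for $0<\alpha\le\frac12$,
$$\Pr(T_m>\chi^2_{\nu,1-\alpha})\le\exp\big[-\{\log^{1/2}(1/\alpha)-\pi/8\}^2\big].\tag{4}$$
In particular, the level of the uncorrected nominal 1% test is less than 0.047.

## 4. Three subpopulations

For $K\ge3$ the quadratic growth in expression (3) is necessary, apart from a logarithm.

*Theorem 2.* Let $K\ge3$ and $s=2^\ell$, where $\ell\ge3$ and $6s\ge K-2$. Take $p=74s$, $k=80s$ and $m=37s$, so that $r=37s$ and $\nu=1591s^2$, and put
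$$a_s=\frac{s^2}{2\ell}-s .$$
For every $\eta>0$ there are group sizes $k_w$, covariance matrices $\Psi_w$ and a mean $\mu$ of rank $m$ such that
$$\Pr(T_m>t)\ge\Pr(\chi^2_{\nu+a_s}>t)-\eta\quad\text{for all }t,\qquad \Pr(T_{m-1}>1/\eta)\ge1-\eta.\tag{5}$$

Any correction that is valid for all covariance matrices must therefore be at least of order $r^2/\log r$ in the worst case. Moreover $a_s/\nu^{1/2}\to\infty$ as $s\to\infty$. For each $K\ge3$ and each $\alpha$, the supremum over dimensions and null configurations of $\Pr(T_m>\chi^2_{\nu,1-\alpha})$ is thus 1.

The construction has two parts. First, three groups can impose a system of matrix equations on the fitted subspace. The extra degrees of freedom are then the excess of the codimension of its real solutions over the number of independent equations.

*Lemma 1.* Let $\mathcal V$ be the space of $m\times m$ matrices that are block diagonal for a given partition of the co-ordinates. Let $U$ be $l\times m$ of rank $l$, let $C$ be $m\times l$, and let $A$ be $m\times m$ with $I-\delta A$ invertible for all $\delta\in\mathcal V$. Define
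$$P(\delta)=U(I-\delta A)^{-1}\delta C,\qquad\delta\in\mathcal V .$$
Let $\mathcal R$ be the linear span of the values of $P$, and $\mathcal Z$ the linear span of its real zeros. Suppose that $a=\dim\mathcal V-\dim\mathcal Z-\dim\mathcal R\ge0$. Take $K=3$, $p=2m$ and $(k_1,k_2,k_3)=(m,m,l)$. Then for every $\eta>0$ there are $\Psi_1,\Psi_2,\Psi_3$ and a mean of rank $m$ for which inequalities (5) hold with $a$ in place of $a_s$.

The form of $P$ is the linear fractional form of robust control (Doyle, 1982). Encoding many matrices in a few is an idea from classification problems in linear algebra (Gelfand and Ponomarev, 1969).

Second, we need a system with a large excess. If an $s\times s$ matrix $R$ is symmetric, the $s$ equations $\operatorname{diag}(R^2)=0$ force all its entries to vanish. Transposition cannot be written with a bounded number of left and right multiplications, but one step of the perfect shuffle can, and $\ell$ such steps transpose a $2^\ell\times2^\ell$ matrix (Stone, 1971). Matrices that are invariant under one step are therefore symmetric, and they form a space of dimension at least $s^2/(2\ell)$. Appendix A.4 turns this observation into a map $P$.

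## 5. Inference about $d$ in general partial sliced inverse regression

In this section $p$, $K$ and the numbers of slices are fixed as $n\to\infty$, but the regression may change with $n$. We use the following conditions.

(R) For a constant $c>0$ and all $w$: $\Pr(W=w)\ge c$, $\Sigma_w$ is non-singular, $E\|Z_w\|^6\le1/c$ and $\Theta_w\ge cI$.

(L) There are subspaces $\mathcal S_w$ with $\dim(\sum_w\mathcal S_w)\le m$ and $Y_w\perp\!\!\!\perp X_w\mid P_{\mathcal S_w}X_w$. With $P_w$ the projection onto $\Sigma_w^{1/2}\mathcal S_w$, they satisfy $E(Z_w\mid P_wZ_w)=P_wZ_w$ and $\operatorname{var}(Z_w\mid P_wZ_w)=I-P_w$.

(S) As $n\to\infty$, $\max_{w,y}E|\Pr(Y_w=y\mid X_w)-f_{wy}|\to0$.

Condition (L) is the null hypothesis together with the usual linearity and constant covariance conditions. For normal subpopulations it holds whenever $d\le m$. Condition (S) says that the signals weaken, at any rate. None of the conditions restricts how the $\Sigma_w$ differ.

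### 5.1. A uniformly valid test

Let $\hat\theta$ be the value of $\theta$ computed from the $\hat\Sigma_w$.

*Theorem 3.* Let $1\le m<\min(p,k)$ and $0<\alpha<1$.

(a) With the supremum taken over all regressions that satisfy conditions (R) and (L),
$$\limsup_{n\to\infty}\ \sup\ \Pr(\hat T_m>\chi^2_{\nu+a(1),1-\alpha})\le\alpha .$$
The same holds with $n\hat F_m$ in place of $\hat T_m$.

(b) Along any sequence of regressions that satisfies conditions (R) and (S) and has $\operatorname{rank}(B)\le m$,
$$\limsup_{n\to\infty}\Pr(n\hat F_m>\chi^2_{\nu+a(\hat\theta),1-\alpha})\le\alpha .$$
If also $K=2$ and $\alpha\le\frac12$, the limit superior of the rejection probability of the GPSIR test is at most the right-hand side of inequality (4).

Part (a) covers strong signals, weak signals and mixtures of the two, and it involves no tuning constants. Since $\hat d>d$ requires rejection at $m=d$, it also gives uniform asymptotic control of overestimation by the sequential procedure. Ni and Cook (2006) reported from two-population simulations that their nominal 1% test essentially always had level at most 5%. Part (b) proves this asymptotically in the weak signal regime, for every dimension and every pair of covariance matrices.

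### 5.2. Failure of the uncorrected test

*Theorem 4.* Let $K\ge3$, $0<\alpha<1$ and $\eta>0$. There are $p$, $h_1,\dots,h_K$, $d$, non-singular matrices $\Sigma_1,\dots,\Sigma_K$ and a sequence of regressions with the following properties.

(a) The subpopulations are equally likely, $X_w\sim N(0,\Sigma_w)$, the PCS is a fixed subspace of dimension $d$, and the linearity and coverage conditions hold.

(b) The sequential estimate based on GPSIR tests of nominal level $\alpha$ satisfies $\liminf_{n\to\infty}\Pr(\hat d>d)\ge1-\eta$.

Each member of the sequence satisfies the assumptions under which Ni and Cook (2006) derived their test. Their limit theorem is therefore not uniform, and the lack of uniformity is as severe as it can be.

### 5.3. Computations

The test in theorem 3, part (a), needs only the existing minimization algorithm and a $\chi^2$ table. Its proof assumes that the global minimum is found. In part (b), any reference matrix can replace the infimum in the definition of $\kappa$, since this can only increase $\hat\theta$.

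To illustrate the arithmetic, consider the economic indices of Ni and Cook (2006), where $p=5$, $K=2$ and $k=4$. They reported $n\hat F_1=33.94$ and $n\hat F_2=3.34$, after a clear rejection of $d=0$. The corrected degrees of freedom are 12.5 and 7. As $\chi^2_{13,0.99}=27.69$, their estimate $\hat d=2$ is retained at the 1% level.

## 6. Discussion

The homogeneous covariance condition does two things. It makes estimation a spectral problem, and it makes the reference distribution valid when directions are weak. GPSIR replaces the first function by non-linear least squares. Our results measure the cost of giving up the second. In a typical analysis with small $m$ the cost is at most $(K-1)m^2$ degrees of freedom, however many predictors there are.

The example in theorem 2 needs very high dimension and extremely unequal covariance matrices. It shows that no substantially smaller correction is valid in general. It does not suggest that ordinary data sets produce levels near 1. The corrected test may be conservative when all directions are strong.

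Three questions remain. We have not determined whether $r/2$ can be replaced by 0 when $K=2$, at general rank. For $K\ge3$ the bounds differ by a factor of order $\log r$ for fixed $K$, and we have not shown that the dependence on $K$ is sharp. Finally, in regressions we have justified the smaller correction $a(\hat\theta)$, and bounded the level of the GPSIR test itself, only under weak signals.

## Appendix A

### A.1. Proof of theorem 1

Put $q=p-m$ and $e=k-m$. In the standardized co-ordinates $z=(\Psi_w^{-1/2}\Xi_w)_w$, the statistic $T(z)=T_m$ is the squared Euclidean distance to a closed set $\mathcal M$. The vector $z$ is normal with identity covariance matrix and mean $z_0\in\mathcal M$.

The function $T(z)-\|z\|^2$ is a minimum of affine functions, so it is concave. We use two standard facts about a concave function (Evans and Gariepy (1992), sections 6.3 and 6.4). It has a second-order Taylor expansion almost everywhere. Its distributional Laplacian is at most the resulting pointwise Laplacian. We also have $\|\nabla T\|^2=4T$ wherever $T$ is differentiable.

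Fix a reference matrix $\Psi$ and compute $\theta$ from $\max_w\operatorname{cond}(\Psi^{-1}\Psi_w)$. The infimum over $\Psi$ can be taken at the end. Steps 1–4 show that
$$\tfrac12\Delta T\le\nu+a(\theta)\quad\text{almost everywhere.}\tag{6}$$

*Step 1: local expansion.* Let $z\notin\mathcal M$ be a point where $T$ has a second-order expansion. Almost every point is of this kind. Choose a minimizing subspace $\hat{\mathcal S}$. A common linear transformation of $\mathbb R^p$ changes $z$ only by an orthogonal map. We may therefore assume that $\Psi=I$ and that $\hat{\mathcal S}$ is spanned by the first $m$ axes.

Let $U_w$ and $V_w$ be the first $m$ and last $q$ rows of $\Xi_w$. Partition $\Psi_w$ accordingly and set
$$\Lambda_w=\Psi_{w,22},\quad A_w=\Psi_{w,12}\Lambda_w^{-1},\quad \Pi_w=\Psi_{w,11}-A_w\Lambda_wA_w^{\rm T},\quad C_w=U_w-A_wV_w,\quad N_w=\Lambda_w^{-1}V_w .$$
Then $(\Pi_w^{-1/2}C_w,\Lambda_w^{-1/2}V_w)_w$ are orthonormal co-ordinates for $z$. The fitted matrix has first $m$ rows $C=(C_1,\dots,C_K)$ and its other rows are 0. The matrix $C$ has rank $m$. Otherwise a column with non-zero residual could be fitted exactly without raising the rank above $m$.

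For a $q\times m$ matrix $\delta$, consider the subspace with $\Gamma^{\rm T}=(-\delta,I)$. When the matrices $I-\delta A_w$ are invertible, put $\delta_w=(I-\delta A_w)^{-1}\delta$. The objective in expression (2) is then
$$F(\delta)=\sum_w\operatorname{tr}\{(V_w-\delta_wC_w)^{\rm T}(\Lambda_w+\delta_w\Pi_w\delta_w^{\rm T})^{-1}(V_w-\delta_wC_w)\}.\tag{7}$$
Write $L_w=C_wN_w^{\rm T}$. Stationarity at $\delta=0$ gives $\sum_wL_w=0$. Define the quadratic forms
$$g(\delta)=\sum_w\|\Lambda_w^{-1/2}\delta C_w\|^2,\qquad \omega(\delta)=-2\sum_w\operatorname{tr}(\delta A_w\delta L_w),\qquad \rho(\delta)=\sum_w\|\Pi_w^{1/2}\delta^{\rm T}N_w\|^2,$$
and put $x=\omega-\rho$. The form $g$ is positive definite because $C$ has rank $m$.

We bound half the second derivative of $T$ along three kinds of unit direction. In each case we use an upper bound on $T$ that is exact at $z$.

(i) If only $C$ changes, keep $\delta=0$. The bound is 0.

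(ii) If only the $V_w$ change, keep $\delta=0$. The bound is 1.

(iii) If $V_w$ changes to $V_w+\tau\delta C_w$ for every $w$, where $g(\delta)=1$ and $C$ is fixed, evaluate function (7) at $\tau\sigma\delta$. Using $\sum_w L_w=0$, its value is
$$T(z)+\tau^2\{(1-\sigma)^2+\sigma^2x(\delta)\}+O(\tau^3).$$
With $x_+=\max(x,0)$ and $\sigma=1/(1+x_+)$, the bound is $x_+/(1+x_+)$.

The directions of type (iii) span a space of dimension $qm$. Its orthogonal complement among changes in the $V_w$ has dimension $qk-qm=\nu$. Hence, for every $g$-orthonormal basis $\delta^{(1)},\dots,\delta^{(qm)}$,
$$\tfrac12\Delta T\le\nu+\sum_{i=1}^{qm}\frac{x_+(\delta^{(i)})}{1+x_+(\delta^{(i)})}.\tag{8}$$
A term of this sum vanishes whenever $\omega(\delta^{(i)})=0$.

*Step 2: each term is at most $\theta$.* Wielandt's inequality (Horn and Johnson (1985), section 7.4) states that, for orthogonal $u$ and $v$,
$$(u^{\rm T}\Psi_wv)^2\le\theta\,(u^{\rm T}\Psi_wu)(v^{\rm T}\Psi_wv).$$
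Thus $A_w\Lambda_wA_w^{\rm T}\le\theta\Psi_{w,11}$. It follows that $\Pi_w^{-1/2}A_w\Lambda_w^{1/2}$ has operator norm at most $\gamma=\{\theta/(1-\theta)\}^{1/2}$. Now
$$\operatorname{tr}(\delta A_w\delta L_w)=\big\langle\Pi_w^{1/2}\delta^{\rm T}N_w,\ (\Pi_w^{-1/2}A_w\Lambda_w^{1/2})\,\Lambda_w^{-1/2}\delta C_w\big\rangle ,$$
so $\omega\le2\gamma(g\rho)^{1/2}\le\rho+\gamma^2g$. Therefore $x\le\gamma^2$ when $g=1$, and each term in inequality (8) is at most $\gamma^2/(1+\gamma^2)=\theta$.

*Step 3: at most $(K-1)r^2$ terms are needed.* Because $\sum_wL_w=0$,
$$\omega(\delta)=-2\sum_{w\ge2}\operatorname{tr}\{\delta(A_w-A_1)\delta L_w\}.$$
So $\omega$ vanishes on the subspace where all $(A_w-A_1)\delta=0$, which has codimension at most $(K-1)m^2$. It also vanishes where all $\delta(A_w-A_1)=0$, which has codimension at most $(K-1)q^2$. An orthonormal basis of either subspace can be extended to a basis for inequality (8).

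To obtain the count $(K-1)e^2$, let the $k\times e$ matrix $H$, with row blocks $H_w$, be a basis for the kernel of $C$. Stationarity gives $N_w=N^\circ H_w^{\rm T}$ for some $q\times e$ matrix $N^\circ$, and so
$$\omega(\delta)=-2\sum_w\operatorname{tr}(N^{\circ\rm T}\delta A_w\delta C_wH_w).$$
Let $\mathcal B_0=\{b\in\mathbb R^m:b^{\rm T}C_wH_w=0\text{ for all }w\}$, and let $\mathcal B_1$ be its orthogonal complement for the inner product $CC^{\rm T}$. Since $\sum_wC_wH_w=0$, we have $\dim\mathcal B_1\le(K-1)e$.

For $b\in\mathcal B_0$, the vector in $\mathbb R^k$ with $w$th block $C_w^{\rm T}b$ and other blocks 0 is orthogonal to the columns of $H$. It therefore equals $C^{\rm T}b'$ for some $b'$, and $b'\in\mathcal B_0$. This shows that $\mathcal B_0$ and $\mathcal B_1$ are orthogonal for each $C_wC_w^{\rm T}$. Matrices with rows in $\mathcal B_0$ are thus $g$-orthogonal to matrices with rows in $\mathcal B_1$. The form $\omega$ vanishes on the first space. On the second it vanishes where $N^{\circ\rm T}\delta=0$, which imposes at most $(K-1)e^2$ conditions.

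The sum in inequality (8) has only $qm$ terms in any case, so inequality (6) follows for $K\ne2$.

*Step 4: two groups.* For a matrix of rank 1,
$$\omega(ub^{\rm T})=-2\{b^{\rm T}(A_2-A_1)u\}(b^{\rm T}L_2u).\tag{9}$$
Choose a basis $u_1,\dots,u_q$ that is orthogonal for both $\Lambda_1^{-1}$ and $\Lambda_2^{-1}$. The spaces $\{u_ib^{\rm T}:b\in\mathbb R^m\}$ are mutually $g$-orthogonal. By equation (9), $\omega$ vanishes on a hyperplane in each of them. This yields a $g$-orthonormal basis of rank 1 matrices with at most $q$ non-zero values of $\omega$.

Alternatively, choose a basis $b_1,\dots,b_m$ that is orthogonal for both $C_1C_1^{\rm T}$ and $C_2C_2^{\rm T}$, and use the spaces $\{ub_j^{\rm T}:u\in\mathbb R^q\}$. If $C_1^{\rm T}b_j=0$ or $C_2^{\rm T}b_j=0$, then $b_j^{\rm T}L_2=0$ because $L_1=-L_2$. The number of remaining indices is
$$\operatorname{rank}(C_1)+\operatorname{rank}(C_2)-m\le\min(m,e).$$
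So one of the two constructions has at most $r$ non-zero values of $\omega$.

It remains to show that $|\omega(ub^{\rm T})|\le1$ when $g(ub^{\rm T})=1$. Here we use the fact that the minimum is global. Put $a_w=b^{\rm T}A_wu$, $y_w=b^{\rm T}L_wu$ and $g_w=\|\Lambda_w^{-1/2}ub^{\rm T}C_w\|^2$. We may assume that $a_1\ne a_2$, since otherwise $\omega=0$.

For $\delta=\tau ub^{\rm T}$ we have $\delta_w=\sigma_wub^{\rm T}$, where $\sigma_w=\tau/(1-\tau a_w)$. Also $y_1=-y_2$ and $\sigma_2-\sigma_1=(a_2-a_1)\sigma_1\sigma_2$. Dropping $\delta_w\Pi_w\delta_w^{\rm T}$ from function (7) can only increase it, so
$$0\le F(\delta)-F(0)\le\sum_{w=1}^2(g_w\sigma_w^2-2y_w\sigma_w)=g_1\sigma_1^2+g_2\sigma_2^2+\omega(ub^{\rm T})\sigma_1\sigma_2 .$$
As $\tau$ varies, $\sigma_1/\sigma_2$ takes all but finitely many real values. Hence $\omega^2\le4g_1g_2\le(g_1+g_2)^2=1$. Each of the at most $r$ positive terms in inequality (8) is therefore at most $\min(\theta,\frac12)$. This proves inequality (6).

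*Step 5: comparison.* Put $b=\nu+a(\theta)$. Inequality (6) and the facts quoted at the start give
$$-\int\nabla\psi\cdot\nabla T\le2b\int\psi\tag{10}$$
for non-negative smooth $\psi$ of compact support. By mollification and truncation, inequality (10) also holds for non-negative locally Lipschitz $\psi$ when $\psi$ and its gradient have Gaussian decay.

For $v>0$ and $y\ge0$, let
$$u(v,y)=\sum_{j\ge0}e^{-y/(2v)}\frac{\{y/(2v)\}^j}{j!}\Pr(v\chi^2_{b+2j}>t).$$
This is the probability that a squared Bessel process of dimension $b$, started at $y$, exceeds $t$ at time $v$. It satisfies $u_v=bu_y+2yu_{yy}$ (Revuz and Yor (1999), chapter XI). The series shows that $u_y\ge0$, and that $u_y$ and $u_{yy}$ are bounded when $v$ is bounded away from 0.

Let $\phi_\tau$ be the $N(z_0,\tau I)$ density and $I(\tau)=\int\phi_\tau\,u(1-\tau,T)$ for $0<\tau<1$. Use the heat equation, integrate by parts, and apply inequality (10) with $\psi=\phi_\tau u_y$:
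$$I'(\tau)=-\int\phi_\tau u_v-\tfrac12\int\nabla(\phi_\tau u_y)\cdot\nabla T+\tfrac12\int\phi_\tau u_{yy}\|\nabla T\|^2\le\int\phi_\tau(-u_v+bu_y+2Tu_{yy})=0 .$$
Since $T(z_0)=0$, $I(\tau)\to\Pr(\chi^2_b>t)$ as $\tau\to0$. By Fatou's lemma, $\liminf_{\tau\to1}I(\tau)\ge\Pr(T_m>t)$. The theorem follows.

### A.2. Proof of corollary 1

Put $b=\nu/2$ and $\beta=r/4$, so that $b\ge\frac12$ and $\beta^2\le b/8$. Let $\Lambda$ be the likelihood ratio of $\chi^2_{\nu+r/2}$ to $\chi^2_\nu$, and let $\psi$ be the logarithm of the gamma function. For $j\ge1$, under $\chi^2_\nu$,
$$\log E(\Lambda^j)=\psi(b+j\beta)-j\,\psi(b+\beta)+(j-1)\psi(b)\le\tfrac12j(j-1)\beta^2\psi''(b),$$
because $\psi''$ is decreasing. The representation
$$b\,\psi''(b)=\int_0^\infty e^{-v}\frac{v/b}{1-e^{-v/b}}\,dv$$
shows that $b\,\psi''(b)$ decreases in $b$. It is therefore at most $\frac12\psi''(\frac12)=\pi^2/4$, and $\beta^2\psi''(b)\le\pi^2/32$.

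By theorem 1 and Hölder's inequality, the rejection probability is at most $\alpha^{1-1/j}\exp\{(j-1)\pi^2/64\}$. Taking $j=(8/\pi)\log^{1/2}(1/\alpha)$ gives inequality (4).

### A.3. Proof of lemma 1

Let $j(i)$ be the number of the block that contains co-ordinate $i$. For $\tau>1$ put $D=\operatorname{diag}(\tau^{2j(i)})$. Complete $U$ by rows $U'$ to an invertible matrix, and let $H$ have rows $\tau U$ followed by rows $\tau^{-1}U'$. For $\epsilon>0$ and independent standard normal matrices $E_w$ and $E'_w$ of size $m\times k_w$, set
$$\Xi=\begin{pmatrix}D^{-1}+\epsilon E_1'&D+\epsilon E_2'&C+AH^{-1}E_3+\epsilon E_3'\\ D^{-1}E_1&DE_2&H^{-1}E_3\end{pmatrix}.\tag{11}$$
This is a normal problem with three groups, non-singular covariance matrices and a mean of rank $m$. The statistic $T_m$ is the squared distance from $(E',E)$ to the set of $(z',z)$ for which formula (11) has rank at most $m$. That set contains 0, so nearest points stay bounded as $\epsilon$ and $\tau$ vary.

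Fix $\tau$ and let $\epsilon\to0$. A matrix of rank less than $m$ has a singular upper left block, which forces $\|z_1'\|$ to be at least of order $1/\epsilon$. Thus $T_{m-1}\to\infty$. The rank condition is closed and $D$ is invertible. Hence $\liminf T_m\ge\operatorname{dist}^2(E,\mathcal M_\tau)$, where $\mathcal M_\tau$ consists of the $z=(z_1,z_2,z_3)$ such that, for some $m\times m$ matrix $\delta$,
$$z_1=D\delta D^{-1},\qquad z_2=D^{-1}\delta D,\qquad (I-\delta A)H^{-1}z_3=\delta C.\tag{12}$$

Now let $\tau\to\infty$ along a sequence, and consider a convergent sequence of points of $\mathcal M_\tau$. The first two equations in (12) have three consequences.

(i) The block diagonal part $\delta_{\mathcal V}$ of $\delta$ equals that of $z_1$ and of $z_2$. It converges to some $\delta^\circ\in\mathcal V$.

(ii) The remainder satisfies $\delta-\delta_{\mathcal V}=O(\tau^{-2})$.

(iii) The blocks of $z_1$ above the diagonal, and those of $z_2$ below it, tend to 0.

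Since $I-\delta^\circ A$ is invertible, $H^{-1}z_3=(I-\delta A)^{-1}\delta C$ is bounded. So the last $m-l$ rows of $z_3$ tend to 0. Its first $l$ rows equal $\tau P(\delta_{\mathcal V})+O(\tau^{-1})$. These rows converge, which implies that $P(\delta^\circ)=0$ and that their limit lies in $\mathcal R$.

Every limit therefore lies in a fixed linear space $\mathcal L$ of dimension $m^2-\dim\mathcal V+\dim\mathcal Z+\dim\mathcal R$. The space of all $z$ has dimension $m(2m+l)$ and $\nu=m(m+l)$, so $\mathcal L$ has codimension $\nu+a$. We have shown that, almost surely,
$$\liminf_{\tau\to\infty}\ \liminf_{\epsilon\to0}T_m\ge\operatorname{dist}^2(E,\mathcal L)\sim\chi^2_{\nu+a}.$$
By Fatou's lemma and the uniform continuity of the $\chi^2$ distribution function, inequalities (5) hold if we choose $\tau$ large and then $\epsilon$ small.

### A.4. Proof of theorem 2

*The system.* Index the co-ordinates of $\mathbb R^s$ by binary strings of length $\ell$. For $i\in\{0,1\}$, let the $s\times(s/2)$ matrices $F_i$ and $F_i'$ send the basis vector with string $u$ to those with strings $iu$ and $ui$ respectively. Let $D_0=\operatorname{diag}(1,\dots,s)$.

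Take as unknowns five $s\times s$ matrices $R_1,R_2,R_3,N_1,N_2$ and four $(s/2)\times(s/2)$ matrices $Q_{ij}$. Consider the following six equations, numbered from left to right and then downwards:
$$\begin{aligned}R_1-R_3&=0,&R_2-R_3&=0,\\ R_3-\textstyle\sum_{i,j}F_iQ_{ij}F_j^{\rm T}&=0,&R_3-\textstyle\sum_{i,j}F'_jQ_{ij}F_i'^{\rm T}&=0,\\ N_1-N_2&=0,&D_0N_1-N_2D_0+R_1R_2&=0.\end{aligned}\tag{13}$$

The third and fourth equations can be solved for the $Q_{ij}$, uniquely, if and only if
$$R_3[iu,jv]=R_3[uj,vi]\quad\text{for all }i,j,u,v .$$
This says that the entries of $R_3$ are invariant under cyclic rotation of the $2\ell$-bit string formed by joining the row and column indices. Orbits have at most $2\ell$ elements, so such matrices form a space of dimension $n_s\ge s^2/(2\ell)$. Rotation by $\ell$ places exchanges the row and column indices, so all these matrices are symmetric.

*Writing the system as $P(\delta)=0$.* Introduce 30 further $s\times s$ unknowns $O_{tt'}$, one for each ordered pair of distinct $t,t'\in\{1,\dots,6\}$. Let $\delta$ be the block diagonal matrix of all 39 unknowns. Its order is $m=37s$. Put $l=6s$.

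Each unknown $M$ occurs in the linear part of equation $t$ at most once, in the form $U_{tM}MC_{Mt}$. This defines blocks of $U$ and $C$, which we take to be 0 where $M$ does not occur, with the following additions:
$$U_{6,R_1}=I,\qquad C_{R_2,6}=I,\qquad U_{t,O_{tt'}}=I,\qquad C_{O_{tt'},t'}=I .$$
The last two choices ensure that $U$ has rank $l$.

Let $A$ have a single non-zero block, equal to $I$, in position $(R_1,R_2)$. Then $(\delta A)^2=0$ and
$$P(\delta)=U\delta C+U\delta A\delta C .$$
The $(t,t')$ block of the quadratic term is $U_{t,R_1}R_1R_2C_{R_2,t'}$. It can be non-zero only if $t\in\{1,6\}$ and $t'\in\{2,6\}$. The six diagonal blocks of $P(\delta)$ are therefore exactly the left-hand sides of system (13). Each off-diagonal block is $O_{tt'}$ plus a function of the nine original unknowns.

*Counting.* At a zero of $P$, $R_1=R_2=R_3$ is symmetric and $N_1=N_2$. The matrix $D_0N_1-N_1D_0$ has zero diagonal, so the sixth equation gives $\operatorname{diag}(R_3R_3^{\rm T})=0$. Hence all the $R_i$ and $Q_{ij}$ vanish. Then $N_1$ is diagonal, and the $O_{tt'}$ are linear functions of it. Thus $\dim\mathcal Z=s$.

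The linear map $\delta\mapsto U\delta C$ has a kernel of dimension $n_s+s$, given by an invariant $R_3$ and a diagonal $N_1$. Its range contains every matrix whose first five diagonal blocks are 0 and whose sixth diagonal block has zero diagonal. To see this, take $N_1=N_2$ and adjust the $O_{tt'}$. The quadratic term therefore adds at most $s$ dimensions to the range, and
$$\dim\mathcal R\le\{\dim\mathcal V-(n_s+s)\}+s .$$
Lemma 1 applies with $a\ge n_s-s\ge a_s$, $p=74s$ and $k=80s$.

For $K>3$, split the $6s$ columns of the third group into $K-2$ groups with the same covariance matrix. This does not change the statistics.

### A.5. Proof of theorem 3

It is enough to consider an arbitrary sequence of regressions and to pass to subsequences as needed. We condition on the subpopulation labels. By condition (R), all $n_w\to\infty$ in probability, and the moment bound gives
$$\Sigma_w^{-1/2}\hat\Sigma_w\Sigma_w^{-1/2}-I=o_p(1),\qquad \hat G_w-G_w=o_p(1),\qquad\hat\Theta_w-\Theta_w=o_p(1),$$
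$$n_w^{1/2}\Sigma_w^{1/2}(\hat B_w-B_w)=n_w^{-1/2}\sum_iZ_{wi}\varepsilon_{wi}^{\rm T}+o_p(1).\tag{14}$$
Replacing $\hat\Sigma_w$, $\hat G_w$ and $\hat\Theta_w$ in the weights by population values changes each objective by a factor $1+o_p(1)$, uniformly in $\mathcal S$. Also $\hat\theta-\theta=o_p(1)$.

We shall use repeatedly that $T_m^{1/2}$ is a distance. It is therefore Lipschitz with constant 1 in standardized co-ordinates, whatever the covariance matrices are.

*Part (a).* We have $\hat T_m=\{1+o_p(1)\}T_m$, where $T_m$ is evaluated at $\Xi_w=n_w^{1/2}\hat B_w\Theta_w^{-1/2}$ and $\Psi_w=\Sigma_w^{-1}$. We may suppose that the dimensions of the $\mathcal S_w$ are constant. Rotate $Z_w$ into components $U_w$ and $V_w$, lying in $\Sigma_w^{1/2}\mathcal S_w$ and in its orthogonal complement. By condition (L),
$$E(V_w\mid U_w,Y_w)=0,\qquad\operatorname{var}(V_w\mid U_w,Y_w)=I .$$
In particular, $\varepsilon_w$ is a function of $(U_w,Y_w)$.

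Let $\mathcal G$ be the $\sigma$-field generated by the labels and all the pairs $(U_{wi},Y_{wi})$. By expansion (14), the standardized data are $(C_w,H_w)_w+o_p(1)$, where $C_w$ is $\mathcal G$-measurable and
$$H_w=n_w^{-1/2}\sum_iV_{wi}\varepsilon_{wi}^{\rm T}\Theta_w^{-1/2}.$$
Given $\mathcal G$, the summands are independent and centred, and the covariance matrix of the vectorized sum tends in probability to the identity. The Lyapunov sum of conditional third moments has expectation $O(n^{-1/2})$ by condition (R). Hence the bounded Lipschitz distance between the conditional law of $H=(H_w)_w$ and the law of a standard normal array $E$ tends to 0 in probability.

It remains to show that $T_m(C,E)$ is stochastically at most $\chi^2_{\nu+a(1)}$ for every fixed $C$. Let $E'$ be an independent standard normal array and let $0<\epsilon<1$. The data $(C+\epsilon E',E)$ form a normal problem with non-singular covariance matrices $\Psi_{w,\epsilon}\le\Psi_w$. In the original co-ordinates its mean has columns in $\sum_w\mathcal S_w$, so the mean has rank at most $m$.

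Let $T_{m,\epsilon}$ be the statistic of that problem. Smaller covariance matrices give larger distances, and so
$$T_m^{1/2}(C,E)\le T_m^{1/2}(C+\epsilon E',E)+\epsilon\|E'\|\le T_{m,\epsilon}^{1/2}+\epsilon\|E'\| .$$
Theorem 1 bounds $T_{m,\epsilon}$ by $\chi^2_{\nu+a(1)}$. Letting $\epsilon\to0$ proves the claim. Part (a) follows from the Lipschitz property, the continuity of the $\chi^2$ distribution and the inequality $n\hat F_m\le\hat T_m$.

*Part (b).* Under conditions (R) and (S), the Cauchy–Schwarz inequality gives
$$\Sigma_w^{1/2}B_w\to0,\qquad\operatorname{var}(\varepsilon_w\otimes Z_w)-G_w\otimes I\to0 .$$
By expansion (14) and Lyapunov's theorem, the matrices
$$n_w^{1/2}\Sigma_w^{1/2}(\hat B_w-B_w)G_w^{-1/2}\tag{15}$$
converge jointly to independent standard normal matrices. Also $n\hat F_m=\{1+o_p(1)\}T_m$, now with $\Xi_w=n_w^{1/2}\hat B_wG_w^{-1/2}$. Apply theorem 1 with the mean $(n_w^{1/2}B_wG_w^{-1/2})_w$, along a subsequence on which $\theta$ converges. With the Lipschitz property this gives the first assertion.

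For the second assertion we identify the critical value of the GPSIR test. Its weights are the eigenvalues of $Q\hat\Omega Q$, where the matrices are defined as follows (Ni and Cook (2006), section 5.2).

Let $\hat f_w$ contain all $h_w$ slice proportions, and put $D_w=\operatorname{diag}(\hat f_w)$. Let $\hat\zeta_w$ contain the slopes for all $h_w$ slice indicators, so that $\hat\zeta_w1=0$. Write the fitted value of $\hat\zeta_w$ as $\hat\beta\hat C_w$, where $\hat\beta$ is $p\times m$ of rank $m$. The matrix $Q$ projects onto the orthogonal complement of
$$\mathcal T=\big\{\big(n_w^{1/2}\hat\Sigma_w^{1/2}(\beta'\hat C_w+\hat\beta C_w')D_w^{-1/2}\big)_w:\ \beta'\text{ and }C_w'\text{ arbitrary}\big\}.$$
The matrix $\hat\Omega$ is block diagonal. Its $w$th block is the sample second moment of $D_w^{-1/2}\hat\varepsilon_w\otimes\hat Z_w$, using the residuals of all $h_w$ indicators.

Conditions (R) and (S) give $\hat\Omega-\Pi=o_p(1)$. Here $\Pi$ is the orthogonal projection that multiplies the $w$th matrix on the right by $I-\hat f_w^{1/2}\hat f_w^{1/2\,\rm T}$, with square roots taken elementwise. The range of $\Pi$ has dimension $pk$.

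The matrix $\hat C_w$ is obtained from $\hat\zeta_w$ by multiplication on the left, so $\hat C_w1=0$. It follows that $\Pi$ fixes the terms in $\beta'$ and replaces $C_w'$ by $C_w'(I-1\hat f_w^{\rm T})$. Thus $\Pi\mathcal T\subseteq\mathcal T$, and $\Pi$ commutes with $Q$.

If $\hat F_m>0$, the fitted matrix has rank $m$, as in step 1 of Appendix A.1. Then $\dim(\Pi\mathcal T)=m(p+k-m)$, and $Q\Pi Q$ is a projection of rank $pk-m(p+k-m)=\nu$. Consequently, on the event $\hat F_m>0$,
$$\text{the critical value of the GPSIR test is }\chi^2_{\nu,1-\alpha}+o_p(1).\tag{16}$$
The test does not reject when $\hat F_m=0$. Statement (16) and corollary 1 complete the proof.

The derivation of statement (16) did not use the null hypothesis, and it also applies when $m=0$.

### A.6. Proof of theorem 4

In theorem 2, choose $s$ so large that
$$\Pr(\chi^2_{\nu+a_s}>\chi^2_{\nu,1-\alpha}+1)\ge1-\eta/3 .$$
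Put $d=37s$. Choose a configuration $(\mu_w,\Psi_w)_w$ from that theorem such that, with probability at least $1-\eta$,
$$T_d>\chi^2_{\nu,1-\alpha}+1\quad\text{and}\quad T_{d-1}>\chi^2_{pk,1-\alpha}+1 .\tag{17}$$

Let the subpopulations be equally likely, with $X_w\sim N(0,\Sigma_w)$, $\Sigma_w=\Psi_w^{-1}$ and $h_w=k_w+1$. Let $G_w$ be the covariance matrix of $J_w$ when the slices are equally likely. For the $j$th column $\mu_{wj}$ of $\mu_w$, define
$$\sigma_{wj}(x)=(\pi\,\mu_{wj}^{\rm T}\Sigma_w\mu_{wj}/2)^{1/2}\operatorname{sgn}(\mu_{wj}^{\rm T}x).$$
This function is bounded and has mean 0, and $\Sigma_w^{-1}E\{X_w\sigma_{wj}(X_w)\}=\mu_{wj}$. With $\sigma_w=(\sigma_{w1},\dots,\sigma_{wk_w})^{\rm T}$, specify the regression by
$$E(J_w\mid X_w)=h_w^{-1}1+(K/n)^{1/2}G_w^{1/2}\sigma_w(X_w).$$
For all large $n$ this defines valid slice probabilities, and conditions (R) and (S) hold.

Here $B_w=(K/n)^{1/2}\mu_wG_w^{1/2}$, and the conditional distribution of $Y_w$ depends on $X_w$ only through $\mu_w^{\rm T}X_w$. Normality gives the linearity condition. The central subspace in subpopulation $w$ is therefore $\operatorname{span}(\mu_w)=\operatorname{span}(B_w)$. Coverage holds, and the PCS is $\operatorname{span}(\mu)$, of dimension $d$.

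We have $n_w^{1/2}B_wG_w^{-1/2}\to\mu_w$ in probability. The convergence of the matrices (15) then shows that $(n\hat F_{d-1},n\hat F_d)$ converges in distribution to $(T_{d-1},T_d)$. Finally, $n\hat F_m\ge n\hat F_{d-1}$ for $m<d$. By statements (16) and (17), the tests for $m=0,\dots,d$ all reject with a probability whose limit inferior is at least $1-\eta$.
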